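\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\Oh{\mathcal{O}}
\newcommand\oh{\mathrm{o}}
\newcommand\W{\mathcal{W}}
\newcommand\N{\mathcal{N}}
\newcommand\A{\mathcal{A}}
\newcommand\U{\mathcal{U}}
\newcommand\Good{\mathcal{G}}
\newcommand\Ret{\mathcal{R}}
\newcommand\IA{\mathrm{IA}}
\newcommand\CRP{\mathrm{CRP}}
\newcommand\Reg{\mathrm{Reg}}
\newcommand\poly{\mathrm{poly}}
\newcommand\va{\mathbf{a}}
\newcommand\vb{\mathbf{b}}
\newcommand\ve{\mathbf{e}}
\newcommand\vu{\mathbf{u}}
\newcommand\vv{\mathbf{v}}
\newcommand\vw{\mathbf{w}}
\newcommand\vx{\mathbf{x}}
\newcommand\vy{\mathbf{y}}
\newcommand\vs{\boldsymbol{\sigma}}

\theorembodyfont{\slshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\rmfamily}\newtheorem{remark}{Remark}}
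\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\hfill\rule{7pt}{7pt}\medskip}
\newenvironment{farproof}[1]{\par\noindent{\bf Proof of #1: }}{\nopagebreak\hfill\rule{7pt}{7pt}\medskip}

\begin{document}

\title{Universalizing Indicator Aggregation in Quasi-Polynomial Time\\ for a Fixed Number of Stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{indicator aggregation} strategy scores each of $m$ stocks by a weighted average of $k$ indicators and invests in proportion to the scores. Akcoglu, Drineas, and Kao gave an online algorithm whose $n$-day log-return is within $\Oh(k\log n)$ of that of the best weights in hindsight. Evaluating their algorithm directly takes time $n^{\Oh(k)}$, and their fast implementation needs log-concave returns, which this strategy lacks. We ask how much computation the strategy really requires. We show that their algorithm is NP-hard to approximate, even with two stocks. We then give a different, randomized algorithm that has regret $\Oh(k\log n)$ and runs in time $n^{\Oh(m\log k)}$ when $n\ge\max(k,m)$. For two stocks this exponent is optimal up to a constant factor, unless noisy parities of $\log q$ out of $q$ variables can be detected in time $q^{\oh(\log q)}$. Under a subexponential hardness assumption for sparse noisy linear equations, the exponent must also grow almost linearly with $m$. Both lower bounds apply to every algorithm with regret $\poly(k,m)\,n^{1-\Omega(1)}$.
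\end{abstract}

\section{Introduction}

An investor who follows several indicators, such as momentum, earnings, and trading volume, has to decide how much weight to give to each. The best weights are known only afterwards. A \emph{universalization} is an online algorithm that earns, in every market, nearly the same average daily log-return as the best fixed weights. Its \emph{regret} is the total amount by which its log-return falls short.

Cover \cite{Cover} universalized the constantly rebalanced portfolio ($\CRP$) by spreading the initial wealth over all values of its parameters. On $k$ stocks and $n$ days the regret is at most $(k-1)\log(n+1)$ \cite{CO,BK}. Kalai and Vempala \cite{KV} implemented this algorithm in polynomial time, using the fact that the return of $\CRP$ is a log-concave function of its parameters; much faster algorithms with regret of the same order are now known \cite{JOG}. Akcoglu, Drineas, and Kao \cite{ADK} carried both the algorithm and its fast implementation over to more general strategies. They universalized five families of strategies and gave fast implementations for versions of four of them.

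The fifth is \emph{$k$-way indicator aggregation}, $\IA[k]$. It gives each of $m$ stocks a score, which is a weighted average of its $k$ indicators, and invests in proportion to the scores. The division by the total score destroys log-concavity. For example, suppose that one indicator rates two stocks $(1,1)$ and another rates them $(1,\frac12)$. If we put weight $u$ on the first indicator, and the first stock doubles while the second is unchanged, our wealth grows by a factor of $\frac{5+u}{3+u}$. The logarithm of this factor is strictly convex in $u$. The algorithm of \cite{ADK} still has regret $\Oh(k\log n)$, but computing it on a grid takes time $n^{\Oh(k)}$. To our knowledge, no faster way to get logarithmic regret for $\IA[k]$ has been given, and no lower bound either.

This paper shows that, for two stocks and under a standard hardness assumption, the right running time is $n^{\Theta(\log k)}$. After the definitions in Section~\ref{sec-strategy}, we give in Section~\ref{sec-algorithm} a randomized algorithm with regret $\Oh(k\log n)$ and running time $n^{\Oh(m\log k)}$, for $n\ge\max(k,m)$.\footnote{Running times in the abstract and introduction omit a factor polynomial in the length of the input.} It makes no assumption on the stock prices. If $n$ is known in advance, the leading term of its regret, for fixed $k$ and $m$, can be brought within any constant factor greater than $1$ of Cover's $(k-1)\log n$. Section~\ref{sec-limits} turns to lower bounds. We first show that no implementation of the algorithm of \cite{ADK} can be this fast, unless NP has randomized quasi-polynomial-time algorithms: it is NP-hard to tell whether that algorithm puts $99\%$ or $1\%$ of its wealth in the first of two stocks. We then consider arbitrary algorithms with regret $\poly(k,m)\,n^{1-\Omega(1)}$. With two stocks, a running time of $n^{\oh(\log k)}$ would refute the conjectured hardness of noisy sparse parities, and a polynomial running time would solve learning parity with noise on $N$ bits in time $2^{\Oh(\sqrt N)}$. An exponent that grows like $m^{1-\Omega(1)}$ would refute the conjectured subexponential hardness of sparse noisy equations. Section~\ref{sec-further} lists some remaining questions.

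Our algorithm builds on two known ideas. The first comes from the \emph{specialists} of Freund, Schapire, Singer, and Warmuth \cite{FSSW} (see also \cite{CV}): an expert who abstains is credited with the algorithm's own performance. It yields guarantees in which each day is weighted by how active the benchmark is on that day. The second is that a mixture can be approximated by a logarithmic number of samples from it \cite{Althofer,LMM}. Used directly, this approximation makes an error on every day, and the errors add up. We use the samples only to \emph{cancel the weights} in the first guarantee. The error then multiplies the regret instead of being added to each day's return, so a constant accuracy is enough. Another known way to restore convexity is to pass to a space of polynomials \cite{SSS,GKKT}, but the standard logarithmic bounds then grow with the dimension of that space.

Our lower bounds for arbitrary algorithms follow the method of Daniely, Linial, and Shalev-Shwartz \cite{DLS}, in which a learner is used to tell structured labels from random ones. Noisy sparse parities were used in this way for halfspaces \cite{KK} and rectified linear units \cite{GKKT}. Hardness results are also known for competing with rankings of specialists \cite{KS}. Pedramfar, Khanna, Quinn, and Aggarwal \cite{PKQA} recently proved NP-hardness of online optimization for classes of losses that include ratios. Their learner must commit to a parameter before it sees anything about the day's loss, whereas our investor sees the day's indicators first.

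\section{Indicator Aggregation}
\label{sec-strategy}

\subsection{The Strategy}

There are $m\ge2$ stocks, $k\ge2$ indicators, and $n$ days $t=0,\ldots,n-1$. On day $t$ we first see the value $v_{tij}\in(0,1]$ of each indicator $j$ for each stock $i$. As in \cite{ADK}, the values are normalized so that $\max_i v_{tij}=1$ for every $j$. We then divide our wealth among the stocks, and the price of stock $i$ changes by a factor $x_{ti}>0$. A \emph{market} is a sequence of such indicator values and return vectors $\vx_t$.

Let $\W_k$ be the set of nonnegative vectors in $\mathbb{R}^k$ whose coordinates sum to $1$, and let $\mu$ be the uniform probability measure on $\W_k$. Write $\vv_{ti}=(v_{ti1},\ldots,v_{tik})$ and
$$
\va_t=\sum_{i=1}^m x_{ti}\vv_{ti},\qquad \vb_t=\sum_{i=1}^m\vv_{ti}.
$$
The normalization gives $\vb_t\in[1,m]^k$. With weights $\vw\in\W_k$, the strategy puts a fraction $\IA_{ti}(\vw)=\vw\cdot\vv_{ti}/\vw\cdot\vb_t$ of its wealth in stock $i$. Its return on day $t$ and its cumulative return are
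$$
r_t(\vw)=\frac{\vw\cdot\va_t}{\vw\cdot\vb_t}
\qquad\text{and}\qquad
\Ret_n(\vw)=\prod_{t=0}^{n-1}r_t(\vw).
$$
Note that $\vb_t$ is known before we invest on day $t$, while $\va_t$ is not.

\subsection{Universalization and Regret}

Let $\Ret_n(\A)$ be the factor by which an online algorithm $\A$ multiplies its wealth in $n$ days. Its regret is
$$
\Reg_n(\A)=\max_{\vw\in\W_k}\log\Ret_n(\vw)-\log\Ret_n(\A),
$$
where logarithms are natural unless a base is shown. The algorithm universalizes $\IA[k]$ if its regret is at most $\oh(n)$ in all markets. The universalization $\U$ of \cite{ADK} puts the fraction
\begin{equation}
\label{eq-U}
\U_{ti}=\frac{\int_{\W_k}\IA_{ti}(\vw)\Ret_t(\vw)\,d\mu(\vw)}{\int_{\W_k}\Ret_t(\vw)\,d\mu(\vw)}
\end{equation}
of its wealth in stock $i$. When we discuss running times, the market is given by rational numbers, and $L$ denotes the total length of its description.

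We need to know how the return reacts to small changes in the weights. Let $\varepsilon=\frac1{2mn}$, and for $\vw\in\W_k$ let
$$
\N(\vw)=\Big\{\vu\in\W_k \;\Big|\; u_j\ge(1-\varepsilon)w_j+\frac{\varepsilon}{2k}\text{ for all }j\Big\}.
$$
Shrunken simplices of this kind were used by Blum and Kalai \cite{BK} to analyze $\CRP$.

\begin{lemma}
\label{lem-near}
Let $\vw\in\W_k$ and $\vu\in\N(\vw)$. Then (1) $\mu(\N(\vw))=(4mn)^{-(k-1)}$; (2) $r_t(\vu)\ge(1-\frac1{2n})r_t(\vw)$; and (3) $r_t(\vu)\ge r_t(\vw')/(4km^2n)$ for every $\vw'\in\W_k$.
\end{lemma}
\begin{proof}
The set $\N(\vw)$ is a translate of $\frac\varepsilon2\W_k$, which gives (1). For (2), write $\vu=(1-\varepsilon)\vw+\varepsilon\vu'$ with $\vu'\in\W_k$. Then $\vu\cdot\va_t\ge(1-\varepsilon)\vw\cdot\va_t$, and $\vu\cdot\vb_t\le(1-\varepsilon+m\varepsilon)\vw\cdot\vb_t$ because $\vb_t\in[1,m]^k$. Hence
$$
\frac{r_t(\vu)}{r_t(\vw)}\ge\frac{1-\varepsilon}{1-\varepsilon+m\varepsilon}\ge1-m\varepsilon=1-\frac1{2n}.
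$$
For (3), use $\vu\cdot\va_t\ge\frac{\varepsilon}{2k}\vw'\cdot\va_t$ and $\vu\cdot\vb_t\le m\,\vw'\cdot\vb_t$.
\end{proof}

\section{Fast Universalization of Indicator Aggregation}
\label{sec-algorithm}

\begin{theorem}
\label{thm-main}
Let $n\ge\max(k,m)$, let $\eta\le\frac12$ be the reciprocal of a positive integer, and let $0<\delta<1$. Put
$$
s=\Big\lceil\frac{16m\log n}{\eta^2}\Big\rceil
\qquad\text{and}\qquad
K=\binom{s+k-1}{k-1}\le\min\big(k^s,(s+1)^{k-1}\big).
$$
There is a randomized online algorithm $\A$ that is given $n$, runs in time $K\cdot\poly(s,L,\log\frac1\delta)$, and in every market satisfies
\begin{equation}
\label{eq-main}
\Reg_n(\A)\le\frac{(k-1)\log(4mn)+\log(8K)}{1-\eta}
\end{equation}
with probability at least $1-\delta$. The market may depend on the earlier investments of $\A$.
\end{theorem}

For fixed $\eta$, the first bound on $K$ gives $K=n^{\Oh(m\log k)}$. The second shows that the regret is at most $\frac{k-1}{1-\eta}\big(\log n+\Oh(\log(m\log n))\big)$, which is $\Oh(k\log n)$. We describe the algorithm, bound its regret, and then show how to compute it.

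\subsection{The Algorithm}

The obstacle to log-concavity is the denominator $\vw\cdot\vb_t$. We estimate its reciprocal from a sample of the indicators. A \emph{sample} is a multiset $J=\{j_1,\ldots,j_s\}$ of $s$ elements of $\{1,\ldots,k\}$; there are $K$ samples. Let $\vw_J\in\W_k$ be the vector of relative frequencies in $J$, and define
$$
\theta_t(J)=\frac{s+1}{m}\int_0^1\prod_{\iota=1}^s\Big(1-u\,\frac{b_{tj_\iota}}{m}\Big)\,du.
$$
This estimate is modeled on the formula for the mean of $1/(1+X)$ when $X$ is binomial \cite{CS}. It is never larger than the obvious estimate $1/(\vw_J\cdot\vb_t)$, and its bias is exponentially small in $s/m$.

\begin{lemma}
\label{lem-theta}
(1) For every sample $J$, we have $0<\theta_t(J)\le1/(\vw_J\cdot\vb_t)\le1$. (2) If $j_1,\ldots,j_s$ are drawn independently from the distribution $\vw\in\W_k$, then
$$
\E\,\theta_t(J)=\frac{1-(1-\vw\cdot\vb_t/m)^{s+1}}{\vw\cdot\vb_t}.
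$$
\end{lemma}
\begin{proof}
For $0<c\le1$ we have $(s+1)\int_0^1(1-uc)^s\,du=(1-(1-c)^{s+1})/c$. The product in the definition of $\theta_t(J)$ is positive for $u<1$. By the inequality of arithmetic and geometric means, it is at most $(1-uc)^s$ with $c=\vw_J\cdot\vb_t/m$. This gives (1). By independence, its expectation is $(1-uc)^s$ with $c=\vw\cdot\vb_t/m$. This gives (2).
\end{proof}

The algorithm keeps an imaginary \emph{account} for every pair $(J,\vw)$, where $J$ is a sample and $\vw\in\W_k$. On day $t$ the account invests a fraction
$$
p_t(J,\vw)=(1-\eta)\,\theta_t(J)\;\vw\cdot\vb_t
$$
of its wealth according to $\IA_t(\vw)$. It invests the rest in whatever the algorithm itself holds. If $p_t(J,\vw)>1$, the account is closed for good. Thus the accounts with sample $J$ that take part in day $t$ form the polytope
$$
P_t(J)=\{\vw\in\W_k \mid p_\tau(J,\vw)\le1\text{ for }0\le\tau\le t\},
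$$
where $P_{-1}(J)=\W_k$. By Lemma~\ref{lem-theta}(1), $p_\tau(J,\vw_J)\le1-\eta$ for all $\tau$, so $P_t(J)$ contains a neighborhood of $\vw_J$ in $\W_k$.

Let $\rho_t$ be the return of the algorithm on day $t$. Measured relative to the algorithm's wealth, an open account grows on that day by the positive factor
\begin{align}
\phi_t(J,\vw)&=1-p_t(J,\vw)+p_t(J,\vw)\frac{r_t(\vw)}{\rho_t}\label{eq-phi}\\
&=1+(1-\eta)\,\theta_t(J)\;\vw\cdot\Big(\frac{\va_t}{\rho_t}-\vb_t\Big).\label{eq-affine}
\end{align}
The denominator of $r_t$ has canceled, and $\phi_t$ is an affine function of $\vw$. The relative wealth of the account,
$$
F_t(J,\vw)=\prod_{\tau=0}^{t-1}\phi_\tau(J,\vw),
$$
is therefore log-concave on $P_{t-1}(J)$.

After seeing the indicators for day $t$, the algorithm forms the positive vector
\begin{equation}
\label{eq-y}
\vy_t=\sum_J\theta_t(J)\int_{P_t(J)}\vw\,F_t(J,\vw)\,d\mu(\vw)
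\end{equation}
and scales it to a vector $\bar\vw_t\in\W_k$. It picks any $\hat\vw_t\in\N(\bar\vw_t)$ and invests according to $\IA_t(\hat\vw_t)$, so that $\rho_t=r_t(\hat\vw_t)$. The definition is not circular, since (\ref{eq-y}) involves only $\rho_0,\ldots,\rho_{t-1}$. The freedom in the choice of $\hat\vw_t$ will allow us to evaluate (\ref{eq-y}) approximately.

\subsection{Bounding the Regret}

In this section we fix a complete run in which $\hat\vw_t\in\N(\bar\vw_t)$ on every day. We estimate the total relative wealth of the open accounts,
$$
\Phi_t=\sum_J\int_{P_{t-1}(J)}F_t(J,\vw)\,d\mu(\vw),
$$
from both sides. The first lemma says that the accounts as a whole do not get ahead of the algorithm.

\begin{lemma}
\label{lem-potential}
$\Phi_n\le2K$.
\end{lemma}
\begin{proof}
Let $\Psi_t=\sum_J\int_{P_t(J)}F_t\,d\mu$ and $Y_t=\sum_J\int_{P_t(J)}p_tF_t\,d\mu$. Since $0\le p_t\le1$ on $P_t(J)$ and $P_t(J)\subseteq P_{t-1}(J)$, we have $0\le Y_t\le\Psi_t\le\Phi_t$. Also $Y_t=(1-\eta)\,\vy_t\cdot\vb_t$ by (\ref{eq-y}). Using (\ref{eq-affine}),
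$$
\Phi_{t+1}=\Psi_t+(1-\eta)\,\vy_t\cdot\Big(\frac{\va_t}{\rho_t}-\vb_t\Big)
=\Psi_t+Y_t\Big(\frac{r_t(\bar\vw_t)}{\rho_t}-1\Big).
$$
By Lemma~\ref{lem-near}(2), $r_t(\bar\vw_t)/\rho_t\le(1-\frac1{2n})^{-1}$, and so $\Phi_{t+1}\le(1-\frac1{2n})^{-1}\Phi_t$. The claim follows from $\Phi_0=K$ and $(1-\frac1{2n})^n\ge\frac12$.
\end{proof}

The second lemma is the heart of the analysis. It says that if $\vw$ gets ahead of the algorithm, then so does one of its accounts.

\begin{lemma}
\label{lem-account}
Let $\vw\in\N(\vw')$ for some $\vw'\in\W_k$. There is a sample $J$ such that $\vw\in P_{n-1}(J)$ and
$$
F_n(J,\vw)\ge\frac12\Big(\frac{\Ret_n(\vw)}{\Ret_n(\A)}\Big)^{1-\eta}.
$$
\end{lemma}
\begin{proof}
Let $\ell_t=\log(r_t(\vw)/\rho_t)$. Lemma~\ref{lem-near}(3) applies to both $\vw$ and $\hat\vw_t$, so
\begin{equation}
\label{eq-ell}
|\ell_t|\le\log(4km^2n)\le\log(4n^4)\le6\log n.
\end{equation}
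Draw $J$ by taking $s$ independent indices from the distribution $\vw$, and write $p_t$ for $p_t(J,\vw)$. The run has been fixed, so $\ell_t$ and $\vb_t$ are constants and $J$ is the only source of randomness.

Let $\Good$ be the event that $\vw_J\cdot\vb_t\ge(1-\eta)\,\vw\cdot\vb_t$ for all $0\le t<n$. The quantity $\vw_J\cdot\vb_t/m$ is an average of $s$ independent variables in $[0,1]$ with mean $c=\vw\cdot\vb_t/m\ge1/m$. By the Chernoff bound, it falls below $(1-\eta)c$ with probability at most $e^{-\eta^2sc/2}\le n^{-8}$. Hence $\Good$ fails with probability at most $n^{-7}$.

On $\Good$, Lemma~\ref{lem-theta}(1) gives $p_t\le1$ for all $t$, so $\vw\in P_{n-1}(J)$. By (\ref{eq-phi}) and the concavity of the logarithm, we then have $\log\phi_t(J,\vw)\ge p_t\ell_t$. Therefore
\begin{equation}
\label{eq-weighted}
\E\big(\log F_n(J,\vw)\mid\Good\big)\ge\sum_{t=0}^{n-1}\E(p_t\mid\Good)\,\ell_t.
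\end{equation}

It remains to show that the coefficients of the $\ell_t$ are almost equal. By Lemma~\ref{lem-theta}(2), $\E\,p_t$ differs from $1-\eta$ by at most $e^{-s/m}\le n^{-8}$. Since $0\le p_t\le m$ for every $J$, conditioning on $\Good$ changes the expectation by at most $mn^{-7}\le n^{-6}$. Thus $|\E(p_t\mid\Good)-(1-\eta)|\le2n^{-6}$. By (\ref{eq-ell}), the right side of (\ref{eq-weighted}) is at least
$$
(1-\eta)\sum_{t=0}^{n-1}\ell_t-\frac{12\log n}{n^5}\ \ge\ (1-\eta)\log\frac{\Ret_n(\vw)}{\Ret_n(\A)}-\log2,
$$
where we used $n\ge2$. Some sample in $\Good$ attains at least the conditional expectation in (\ref{eq-weighted}).
\end{proof}

\begin{lemma}
\label{lem-regret}
Every run in which $\hat\vw_t\in\N(\bar\vw_t)$ for all $t$ satisfies (\ref{eq-main}).
\end{lemma}
\begin{proof}
Let $\vw^*$ maximize $\Ret_n$. By Lemma~\ref{lem-near}(2), every $\vw\in\N(\vw^*)$ has $\Ret_n(\vw)\ge\frac12\Ret_n(\vw^*)$. For each such $\vw$, Lemma~\ref{lem-account} gives
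$$
\sum_{J\,:\,\vw\in P_{n-1}(J)}F_n(J,\vw)\ge\frac14e^{(1-\eta)\Reg_n(\A)}.
$$
Integrating over $\N(\vw^*)$ and applying Lemmas~\ref{lem-near}(1) and~\ref{lem-potential},
$$
2K\ge\Phi_n\ge\frac14(4mn)^{-(k-1)}e^{(1-\eta)\Reg_n(\A)},
$$
which is (\ref{eq-main}).
\end{proof}

\subsection{Computing the Investments}

Each integral in (\ref{eq-y}) is the volume of a polytope, so we can use the following result.

\begin{theorem}[\cite{DFK}]
\label{thm-volume}
Given a bounded, full-dimensional polytope described by rational inequalities, and $\varepsilon',\delta'\in(0,1)$, a randomized algorithm can estimate its volume within a factor $1\pm\varepsilon'$ with probability at least $1-\delta'$. The time taken is polynomial in the length of the description, $1/\varepsilon'$, and $\log(1/\delta')$.\footnote{The result is stated in \cite{DFK} for a convex body with a membership oracle and given inner and outer balls. For a rational polytope, suitable balls can be found in polynomial time \cite{GLS}.}
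\end{theorem}

\begin{farproof}{Theorem~\ref{thm-main}}
By Lemma~\ref{lem-regret}, we only have to find a point of $\N(\bar\vw_t)$ on each day. Our points will have coordinates that are multiples of $\frac{\varepsilon}{4k}=\frac1{8kmn}$. Consequently each $\rho_\tau$ is a rational number of length $\poly(L)$. Each $\theta_\tau(J)$ is a rational number of length $\poly(s,L)$, found by expanding and integrating a polynomial of degree $s$.

Use $w_1,\ldots,w_{k-1}$ as coordinates on $\W_k$. For each $J$ and $j$, the integral $\int_{P_t(J)}w_jF_t(J,\vw)\,d\mu(\vw)$ is $(k-1)!$ times the volume of
$$
\big\{(\vw,h,h_0,\ldots,h_{t-1})\ \big|\ \vw\in P_t(J),\ \ 0\le h\le w_j,\ \ 0\le h_\tau\le\phi_\tau(J,\vw)\text{ for }\tau<t\big\}.
$$
By (\ref{eq-affine}), this is a polytope of dimension $k+t$ with a description of length $\poly(s,L)$. Estimate these $kK$ volumes by Theorem~\ref{thm-volume}, with $\varepsilon'=\varepsilon/16$ and $\delta'=\delta/(nkK)$. Whatever has happened on earlier days, all of the day's estimates are correct with probability at least $1-\delta/n$.

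The terms of (\ref{eq-y}) are positive. Adding the estimates with $\Oh(\log(K/\varepsilon))$ significant bits therefore gives each coordinate of $\vy_t$ within a factor $1\pm\varepsilon/8$. After scaling, we have a vector $\tilde\vw\in\W_k$ with $\tilde w_j\ge(1-\frac\varepsilon4)\bar w_{tj}$ for all $j$. Round each number $(1-\frac{3\varepsilon}4)\tilde w_j+\frac{\varepsilon}{2k}$ up to a multiple of $\frac{\varepsilon}{4k}$. The $j$-th result is at least $(1-\varepsilon)\bar w_{tj}+\frac{\varepsilon}{2k}$, and the results sum to at most $1$. Adding the remainder to the first coordinate gives $\hat\vw_t\in\N(\bar\vw_t)$. Since $\log K\le s\log k$, the total time is $K\cdot\poly(s,L,\log\frac1\delta)$.
\end{farproof}

Knowledge of the horizon affects only the constants.

\begin{corollary}
\label{cor-anytime}
There is a randomized universalization of $\IA[k]$ that is not given $n$ and, with probability at least $1-\delta$, has regret $\Oh(k\log(kmn))$ for all $n$ simultaneously. The first $n$ days take time $(kmn)^{\Oh(m\log k)}\poly(L,\log\frac1\delta)$.
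\end{corollary}
\begin{proof}
Work in phases $\iota=0,1,\ldots$. In phase $\iota$, run a fresh copy of $\A$ for $n_\iota=(km)^{2^\iota}$ days, with $\eta=\frac12$ and failure probability $\delta/2^{\iota+1}$. Its regret is $\Oh(k\log n_\iota)$. The same bound holds partway through a phase, since we can imagine the phase being completed by days on which no price changes. The total regret is at most the sum of the regrets of the phases. The numbers $\log n_\iota$ double from one phase to the next, and a phase that starts within the first $n$ days has $n_\iota\le\max(km,n^2)$. Both bounds follow.
\end{proof}

\begin{remark}
The analysis uses the number of stocks only through the bound $\vb_t\in[1,m]^k$. If every indicator is known to have total value at most an integer $m'\ge2$, for instance because it favors only a few stocks at a time, then $m'$ can replace $m$ in Theorem~\ref{thm-main}.
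\end{remark}

\section{Limits on Fast Computation}
\label{sec-limits}

\subsection{Hardness of the Standard Universalization}

One might hope to obtain Theorem~\ref{thm-main} from a better way of evaluating (\ref{eq-U}). We show that even the crudest approximation of (\ref{eq-U}) is hard.\footnote{In \cite{ADK}, the strategy is first mixed with an $\Oh((t+1)^{-2})$ fraction of the uniform portfolio. In the markets below, this changes $\Ret_n(\vw)$ by a bounded factor and the last investment by $\Oh(n^{-2})$. Both changes are absorbed by increasing $M$ in the proof.}

\begin{theorem}
\label{thm-np}
Given a market with two stocks for days $0,\ldots,n-1$ and the indicators for day $n$, it is NP-hard to distinguish between $\U_{n1}\ge0.99$ and $\U_{n1}\le0.01$.
\end{theorem}

The proof rests on a short market whose log-return imitates the quadratic form of a graph. For a graph $H$ on the vertices $1,\ldots,k$, let $Q(\vw)$ be the sum of $w_jw_{j'}$ over the edges $\{j,j'\}$ of $H$. Motzkin and Straus \cite{MS} proved that the maximum of $Q$ on $\W_k$ is $\frac12(1-1/\omega(H))$, where $\omega(H)$ is the size of the largest clique.

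\begin{lemma}
\label{lem-gadget}
For $0<\lambda\le\frac1{35}$, there is a two-stock market with four days for each edge of $H$ in which the log-return of every $\vw\in\W_k$ is $96\lambda^2(Q(\vw)+e(\vw))$, where $|e(\vw)|\le20k^2\lambda^2$.
\end{lemma}
\begin{proof}
For $\vs\in[-1,1]^k$, consider a day on which indicator $j$ gives the first stock the value $1$ and the second the value $\frac34+\frac{35}4\lambda\sigma_j\in[\frac12,1]$. Put $z=\lambda\,\vw\cdot\vs$. The total score is $\frac74(1+5z)$. The return of $\vw$ is
$$
\frac{1+z}{1+5z}\quad\text{if }\vx=\Big(\frac85,\frac15\Big),
\qquad\text{and}\qquad
\frac{1+7z}{1+5z}\quad\text{if }\vx=\Big(\frac7{10},\frac75\Big).
$$
Let $\ve_j$ be the $j$-th unit vector. For an edge $\{j,j'\}$, use two days of the first kind with $\vs=\pm(\ve_j+\ve_{j'})$, and two of the second kind with $\vs=\pm(\ve_j-\ve_{j'})$. With $z_\pm=\lambda(w_j\pm w_{j'})$, these four days return
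$$
\frac{1-z_+^2}{1-25z_+^2}\cdot\frac{1-49z_-^2}{1-25z_-^2}.
$$
We have $|z_\pm|\le\lambda$, and $|\log(1-u)+u|\le u^2$ for $0\le u\le\frac12$. So the logarithm of this return is $24(z_+^2-z_-^2)=96\lambda^2w_jw_{j'}$, up to an error of at most $(1+2\cdot25^2+49^2)\lambda^4=3652\lambda^4$. Now sum over the at most $k^2/2$ edges.
\end{proof}

\begin{farproof}{Theorem~\ref{thm-np}}
We reduce from deciding whether a graph $G$ on $N$ vertices has $\omega(G)\ge\kappa$, where $2\le\kappa\le N$. Let $H_1$ consist of two copies of $G$ together with all edges between them, and let $H_2$ be a clique on $2\kappa-1$ vertices. Let $H$ be the disjoint union of $H_1$ and $H_2$; it has $k\le4N$ vertices. Since $\omega(H_1)=2\omega(G)$, the two parts have different clique numbers. Call the part with the larger one the \emph{winner}. The winner is $H_1$ exactly when $\omega(G)\ge\kappa$.

Let $\xi=\frac1{300}$ and $\Delta=\xi/k^2$. Let $\alpha$ and $\beta$ be the Motzkin--Straus maxima of the winner and of the other part. Then $\frac14\le\beta<\alpha<\frac12$ and $\alpha-\beta\ge\frac1{2k^2}\ge\Delta$.

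If $\vw$ has total weight $u$ on the winner, then $Q(\vw)\le u^2\alpha+(1-u)^2\beta$. This bound is convex in $u$. It equals $\beta$ at $u=0$, and it is at most $\alpha-2\xi(1-\xi)\alpha\le\alpha-\xi/4$ at $u=1-\xi$. Call $\vw$ \emph{bad} if $u\le1-\xi$. We conclude that $Q(\vw)\le\alpha-\Delta$ for every bad $\vw$. On the other hand, let $\vw^\circ$ be a point with $Q(\vw^\circ)=\alpha$. The set $(1-\frac\Delta4)\vw^\circ+\frac\Delta4\W_k$ has measure $(\Delta/4)^{k-1}$, and on it $Q\ge(1-\frac\Delta4)^2\alpha\ge\alpha-\frac\Delta4$.

Repeat the market of Lemma~\ref{lem-gadget} $M$ times, with $\lambda=\Delta/(35k)$, and let $n$ be the number of days. Then $|e(\vw)|\le\Delta/8$. With $\Lambda=96\lambda^2M$, we get
$$
\frac{\int_{\text{bad}}\Ret_n\,d\mu}{\int_{\W_k}\Ret_n\,d\mu}
\le\frac{e^{\Lambda(\alpha-7\Delta/8)}}{(\Delta/4)^{k-1}e^{\Lambda(\alpha-3\Delta/8)}}
=\Big(\frac4\Delta\Big)^{k-1}e^{-\Lambda\Delta/2}.
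$$
This is at most $\xi$ for some $M$ polynomial in $k$.

On day $n$, let the indicators in $H_1$ rate the stocks $(1,\xi)$, and let those in $H_2$ rate them $(\xi,1)$. If $H_i$ is the winner and $\vw$ is not bad, then $\IA_{ni}(\vw)\ge\frac{1-\xi}{1+\xi}$. By (\ref{eq-U}), $\U_{ni}\ge\frac{(1-\xi)^2}{1+\xi}>1-3\xi=0.99$.
\end{farproof}

\begin{remark}
The number of indicators in this reduction is linear in $N$. Under the Exponential Time Hypothesis \cite{IPZ}, the problem in Theorem~\ref{thm-np} therefore has no deterministic algorithm with running time $2^{\oh(k)}\poly(L)$.
\end{remark}

\subsection{A Lower Bound for All Algorithms}

We now allow any online algorithm, whether or not its portfolios have the form $\IA_t(\vw)$, and we ask for much less than logarithmic regret. An algorithm is \emph{weakly universal} if there is an integer constant $c\ge1$ such that, given $k$, $m$, and $n$, its regret in each market is at most $(km)^cn^{1-1/c}$ with probability at least $\frac34$. Let $T(k,m,n)$ bound its total running time on markets whose entries have $\Oh(\log(kmn))$ bits. The algorithm of Corollary~\ref{cor-anytime} is weakly universal.

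Let $1\le D\le B$ and $q\ge2$. A \emph{$(B,q,D)$-system} is a list of equations
$$
\sum_{i\in I_t}g_{ti}(z_i)\equiv d_t\pmod 2,\qquad 0\le t<n,
$$
in unknowns $z_1,\ldots,z_B\in\{1,\ldots,q\}$. Here $I_t$ is a set of $D$ indices, and each $g_{ti}:\{1,\ldots,q\}\to\{0,1\}$ is given by a table. The system is \emph{nearly satisfiable} if some assignment satisfies at least $\frac23$ of the equations. It is \emph{random} if the $d_t$ are independent uniform bits, independent also of the left sides.

\begin{theorem}
\label{thm-reduction}
Let $\A'$ be weakly universal with constant $c$. Given $B$, $q$, and $D$, let
$$
k=Bq,\qquad m=\lceil B/D\rceil+1,\qquad n=\big(2^{10D+11}(km)^c\big)^c.
$$
There is a randomized test for $(B,q,D)$-systems of $n$ equations that accepts every nearly satisfiable system with probability at least $\frac23$, and accepts a random system with probability at most $\frac1{50}$. Its running time is polynomial in $n$ and $T(k,m,n)$.
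\end{theorem}

The test uses two kinds of indicators. An \emph{active} indicator gives every stock the value $1$. An \emph{inactive} one gives the first stock the value $1$ and every other stock the value $1/m$. The next lemma shows that the division by the total score makes $\IA[k]$ sensitive to parities.

\begin{lemma}
\label{lem-parity}
Let $m=\lceil B/D\rceil+1$. Suppose that $\vw$ is uniform on $B$ indicators, of which $Z$ are active and the rest are inactive. Let $f(Z)$ be the fraction of wealth that the strategy puts in the first stock. If $Z$ is the sum of $D$ independent uniform bits, then $\E\big((-1)^Zf(Z)\big)\ge2^{-5D-1}$.
\end{lemma}
\begin{proof}
The first stock has score $1$, and each of the others has score $\frac1m+\frac{m-1}{m}\cdot\frac ZB$. Hence
$$
f(Z)=\frac{m}{2m-1}\cdot\frac{h}{h+Z},
\qquad\text{where}\qquad
h=\frac{(2m-1)B}{(m-1)^2}\le\frac{3B}{m-1}\le3D.
$$
Since $\frac1{h+Z}=\int_0^1u^{h+Z-1}du$ and $\E(-u)^Z=2^{-D}(1-u)^D$,
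$$
\E\,\frac{(-1)^Zh}{h+Z}=\frac{h}{2^D}\int_0^1u^{h-1}(1-u)^D\,du
=\frac1{2^D}\prod_{\iota=1}^D\frac{\iota}{h+\iota}
\ge\frac1{2^D}\binom{4D}{D}^{-1}\ge2^{-5D}.
$$
Finally, $\frac m{2m-1}\ge\frac12$.
\end{proof}

\begin{farproof}{Theorem~\ref{thm-reduction}}
Let $\gamma=2^{-5D-3}$. The choice of $n$ gives
\begin{equation}
\label{eq-choice}
\frac{n\gamma^2}{32}=(km)^cn^{1-1/c}\ge4.
\end{equation}
We build a market with one indicator for each pair $(i,\zeta)$, where $1\le i\le B$ and $1\le\zeta\le q$. For day $t$, draw independent uniform bits $\chi_{ti}$ for $i\in I_t$. Make the indicator $(i,\zeta)$ active if $i\in I_t$ and $g_{ti}(\zeta)+\chi_{ti}$ is odd, and inactive otherwise. Let
$$
\sigma_t=(-1)^{d_t+\sum_{i\in I_t}\chi_{ti}}
\qquad\text{and}\qquad
\vx_t=\Big(1+\frac\gamma4\sigma_t,1,\ldots,1\Big).
$$
All entries have $\Oh(\log(kmn))$ bits. The test runs $\A'$ on this market and accepts if $\Ret_n(\A')\ge50$.

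Suppose that the system is random. Then $\sigma_t$ is a uniform sign, independent of the indicators, the earlier signs, and the coins of $\A'$. Every day's return has conditional expectation $1$, so $\E\,\Ret_n(\A')=1$. By Markov's inequality, the test accepts with probability at most $\frac1{50}$.

Suppose instead that $z$ satisfies at least $\frac23$ of the equations. Let $\vw$ be uniform on the $B$ indicators $(i,z_i)$, and let $Z_t$ be the number of these that are active on day $t$. Because of the bits $\chi_{ti}$, the $Z_t$ are independent, and each is a sum of $D$ independent uniform bits. Moreover, $\sigma_t=(-1)^{Z_t}$ if $z$ satisfies equation $t$, and $\sigma_t=-(-1)^{Z_t}$ otherwise. By Lemma~\ref{lem-parity}, the sum $X=\sum_t\sigma_tf(Z_t)$ has expectation at least $\frac n3\cdot4\gamma\ge n\gamma$. Its terms are independent and lie in $[-1,1]$. By Hoeffding's inequality \cite{Hoeffding} and (\ref{eq-choice}), $X\ge n\gamma/2$ except with probability $e^{-n\gamma^2/8}\le e^{-16}$.

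When $X\ge n\gamma/2$, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$ gives
$$
\log\Ret_n(\vw)=\sum_{t=0}^{n-1}\log\Big(1+\frac\gamma4\sigma_tf(Z_t)\Big)
\ge\frac\gamma4X-\frac{n\gamma^2}{16}\ge\frac{n\gamma^2}{16}.
$$
If $\A'$ also meets its regret bound, then (\ref{eq-choice}) gives $\Ret_n(\A')\ge e^{n\gamma^2/32}\ge e^4>50$. The test therefore accepts with probability at least $\frac34-e^{-16}\ge\frac23$.
\end{farproof}

\subsection{Applications to Noisy Parity Problems}

In each of the following problems we receive random linear equations over $\mathbb{F}_2$. Either their right sides are uniform and independent, or they are computed from a secret vector and then flipped independently with probability $\frac14$. We must tell which is the case, with constant advantage.

\paragraph{Learning parity with noise.} There are $N$ variables, and the coefficient vectors are uniform. The fastest known algorithms take time $2^{\Theta(N/\log N)}$ \cite{BKW}.

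\paragraph{Noisy sparse parity.} There are $q$ variables, the coefficient vectors are uniform, and the secret has exactly $D$ ones. For $D=\lceil\log_2q\rceil$, known algorithms improve on exhaustive search only by a constant factor in the exponent \cite{Valiant}. It is a standard conjecture that time $q^{\Omega(D)}$ is needed (see \cite{KK,GKKT}).

\paragraph{Noisy $D$-XOR.} There are $N$ variables, and each equation involves $D$ of them, chosen at random, where $D$ is a constant. With $N^C$ equations, the sum-of-squares method needs degree $N^{1-2(C-1)/(D-2)}$, up to logarithmic factors, to refute the random case \cite[Theorem 1.2]{KMOW}. This supports the assumption that, for all $C$ and $\nu>0$, the problem cannot be solved in time $\exp(\Oh(N^{1-\nu}))$ once $D$ is large enough.

\begin{corollary}
\label{cor-hard}
Suppose that a weakly universal algorithm has running time $T(k,m,n)$.
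\begin{enumerate}
\item If $T(k,2,n)\le n^{\oh(\log k)}$ as $k\to\infty$, uniformly in $n\ge k$, then noisy sparse parity with $D=\lceil\log_2q\rceil$ can be solved in time $q^{\oh(D)}$.
\item If $T(k,2,n)\le\poly(k,n)$, then learning parity with noise can be solved in time $2^{\Oh(\sqrt N)}$.
\item If $T(k,m,n)\le\exp\big(m^{1-\nu}\log^{\Oh(1)}(kmn)\big)$ for some constant $0<\nu<1$, then there is a $C$ such that, for every constant $D$, noisy $D$-XOR with $N^C$ equations can be solved in time $\exp(\Oh(N^{1-\nu/2}))$.
\end{enumerate}
For (1) and (2), the algorithm need only work with two stocks.
\end{corollary}
\begin{proof}
In each case we write the equations as a $(B,q,D)$-system and apply Theorem~\ref{thm-reduction}. When there is a secret, it satisfies at least $\frac23$ of the $n\ge2^{21}$ equations with probability at least $1-e^{-n/72}$, by Hoeffding's inequality. When there is none, the system is random.

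(1) Take $B=D$. Let $z_i$ be the position of the $i$-th one in the secret, and let $g_{ti}(\zeta)$ be the coefficient of variable $\zeta$ in equation $t$. Then $m=2$, $\log k=\Theta(\log q)$, and $n=2^{\Oh(D)}$. The test takes time $2^{\oh(D\log q)}$.

(2) Take $B=D=\lceil\sqrt N\rceil$ and $q=2^D$. Split the variables into $B$ blocks of $D$ bits, padding with zeros if necessary. Let $z_i$ encode the $i$-th block of the secret, and let $g_{ti}$ give the contribution of that block to equation $t$. Then $m=2$, and both $k$ and $n$ are $2^{\Oh(\sqrt N)}$.

(3) Take $B=N$ and $q=2$, with one unknown for each variable. Then $k=2N$ and $m\le N+1$. For $N\ge2^D$ we have $n\le N^C$, where $C$ depends only on the constant $c$. The test takes time $\exp(N^{1-\nu}\log^{\Oh(1)}N)$.
\end{proof}

Under the sparse parity conjecture, Theorem~\ref{thm-main} and Corollary~\ref{cor-hard}(1) determine the running time for two stocks up to a constant factor in the exponent. The answer is the same whether we ask for regret $\Oh(k\log n)$ or only for weak universality.

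\begin{remark}
\label{rem-product}
Theorem~\ref{thm-reduction} also bears on the full product in the exponent of $n^{m\log k}$. If $D\le B\le q\le2^D$, then $m\le3B/D$, $\log k\le2\log q$, and $\log n=\Oh(D)$. Hence $n^{m\log k}=q^{\Oh(B)}$. A weakly universal algorithm with running time $n^{\oh(m\log k)}$ would thus test such systems in time $q^{\oh(B)}$, whereas exhaustive search takes time $q^B$. We know of no standard conjecture that excludes this for every ratio $B/D$.
\end{remark}

\section{Further Research}
\label{sec-further}

We have shown that indicator aggregation on a fixed number of stocks can be universalized with logarithmic regret in quasi-polynomial time, although its standard universalization is NP-hard to compute. Our lower bounds treat the factors $\log k\cdot\log n$ and $m$ in the exponent separately, under different assumptions. A single standard assumption that gives their product, as in Remark~\ref{rem-product}, would complete the picture. Our algorithm uses randomness only to estimate volumes, and we do not know whether the same bounds can be met deterministically. Finally, the cancellation in (\ref{eq-affine}) depends on the scores being linear in the weights. It is natural to ask whether a sampled normalizer can also speed up the universalization of strategies with nonlinear scores.

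\begin{thebibliography}{99}

\bibitem{ADK}
K.~Akcoglu, P.~Drineas, and M.-Y. Kao.
\newblock Fast universalization of investment strategies with provably good relative returns.
\newblock arXiv:cs/0204019, 2002. Journal version in {\em SIAM Journal on Computing}, 34(1):1--22, 2004.

\bibitem{Althofer}
I.~Alth\"ofer.
\newblock On sparse approximations to randomized strategies and convex combinations.
\newblock {\em Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem{BK}
A.~Blum and A.~Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock {\em Machine Learning}, 35(3):193--205, 1999.

\bibitem{BKW}
A.~Blum, A.~Kalai, and H.~Wasserman.
\newblock Noise-tolerant learning, the parity problem, and the statistical query model.
\newblock {\em Journal of the ACM}, 50(4):506--519, 2003.

\bibitem{CS}
M.~T. Chao and W.~E. Strawderman.
\newblock Negative moments of positive random variables.
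\newblock {\em Journal of the American Statistical Association}, 67:429--431, 1972.

\bibitem{CV}
A.~Chernov and V.~Vovk.
\newblock Prediction with expert evaluators' advice.
\newblock In {\em Algorithmic Learning Theory}, 2009. arXiv:0902.4127.

\bibitem{Cover}
T.~M. Cover.
\newblock Universal portfolios.
\newblock {\em Mathematical Finance}, 1(1):1--29, 1991.

\bibitem{CO}
T.~M. Cover and E.~Ordentlich.
\newblock Universal portfolios with side information.
\newblock {\em IEEE Transactions on Information Theory}, 42(2):348--363, 1996.

\bibitem{DLS}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
\newblock From average case complexity to improper learning complexity.
\newblock In {\em Proceedings of the 46th ACM Symposium on Theory of Computing}, 2014.

\bibitem{DFK}
M.~Dyer, A.~Frieze, and R.~Kannan.
\newblock A random polynomial-time algorithm for approximating the volume of convex bodies.
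\newblock {\em Journal of the ACM}, 38(1):1--17, 1991.

\bibitem{FSSW}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
\newblock Using and combining predictors that specialize.
\newblock In {\em Proceedings of the 29th ACM Symposium on Theory of Computing}, 1997.

\bibitem{GKKT}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler.
\newblock Reliably learning the ReLU in polynomial time.
\newblock In {\em Conference on Learning Theory}, 2017. arXiv:1611.10258.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
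\newblock {\em Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{JOG}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard.
\newblock Efficient and near-optimal online portfolio selection.
\newblock arXiv:2209.13932, 2022.

\bibitem{KV}
A.~Kalai and S.~Vempala.
\newblock Efficient algorithms for universal portfolios.
\newblock {\em Journal of Machine Learning Research}, 3:423--440, 2002.

\bibitem{KS}
V.~Kanade and T.~Steinke.
\newblock Learning hurdles for sleeping experts.
\newblock {\em ACM Transactions on Computation Theory}, 6(3), 2014.

\bibitem{KK}
A.~Klivans and P.~Kothari.
\newblock Embedding hard learning problems into Gaussian space.
\newblock In {\em APPROX/RANDOM}, 2014.

\bibitem{KMOW}
P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer.
\newblock Sum of squares lower bounds for refuting any CSP.
\newblock arXiv:1701.04521, 2017.

\bibitem{LMM}
R.~J. Lipton, E.~Markakis, and A.~Mehta.
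\newblock Playing large games using simple strategies.
\newblock In {\em Proceedings of the 4th ACM Conference on Electronic Commerce}, 2003.

\bibitem{MS}
T.~S. Motzkin and E.~G. Straus.
\newblock Maxima for graphs and a new proof of a theorem of Tur\'an.
\newblock {\em Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem{PKQA}
M.~Pedramfar, R.~Khanna, C.~J. Quinn, and V.~Aggarwal.
\newblock Tilted convexity and an exact offline--online separation.
\newblock arXiv:2611.03472, 2026.

\bibitem{SSS}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
\newblock Learning kernel-based halfspaces with the 0-1 loss.
\newblock {\em SIAM Journal on Computing}, 40(6):1623--1646, 2011.

\bibitem{Valiant}
G.~Valiant.
\newblock Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem.
\newblock {\em Journal of the ACM}, 62(2), 2015.

\end{thebibliography}

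\end{document}
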